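\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\rc}{\mathit{rc}}
\newcommand{\arcs}{\mathit{arcs}}

\title{Lowerbounds for Partition Refinement\\ from Rotations of a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Groote, Martens, and de Vink proved that partition refinement
  algorithms for bisimilarity must move $\Omega((m+n)\log n)$ states in
  the worst case. Their bound holds for deterministic transition systems
  with two actions, $n$~states, and $m=2n$ transitions, even if an oracle
  supplies the bisimulation classes of the end structures. We give a
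  short proof of this theorem in the same cost model.

  The hard systems are built from rotations of a cycle of prime length.
  A rotation admits only one refinement sequence, and on a cycle of
  length~$n$ the split that creates block number $t+1$ costs at least
  $n/(4t)$ on average over all rotations. The lowerbound is thus a harmonic
  sum. Adding a sink deals with the oracle. Rotations also give the
  $\Omega(n)$ bound on the number of parallel refinement steps.
\end{abstract}


\section{Introduction}

Bisimilarity on a labelled transition system (LTS) with $n$~states and
$m$~transitions is usually computed by partition refinement: blocks of
states are split until no transition gives a reason to split further. The
algorithms of Hopcroft~\cite{Hop71} and of Paige and Tarjan~\cite{PT87}
owe their efficiency to spending no work on the largest part of a split
block. A state belongs to one of the other parts at most $\log_2 n$ times.

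Can the logarithmic factor be avoided by choosing the splits well?
Berkholz, Bonsma, and Grohe~\cite{BBG17} showed that it cannot when
inspected edges are counted. Groote, Martens, and de Vink~\cite{GMV23}
count only the states that are moved to a new block. Their main theorem is
an $\Omega((m+n)\log n)$ lowerbound for this cost, obtained on
deterministic LTSs with two actions, so with $m=2n$. The bound persists in
the presence of an oracle for so-called end structures, which models the
technique behind the linear algorithm of Paige, Tarjan, and
Bonic~\cite{PTB85} for deterministic LTSs with one action. The proof
in~\cite{GMV23} analyses all refinement sequences of a family with a
growing alphabet, encodes this family over two actions by means of stakes
and tree gadgets, and transfers the bound by projecting refinement
sequences. A further projection handles the oracle.

Another route starts from the work of Castiglione, Restivo, and
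Sciortino \cite{CRS08,CRS09}. They showed that on the one-letter cyclic
automata of Fibonacci words, Hopcroft's algorithm has a unique execution,
which takes time $\Omega(n\log n)$. Here the effort lies in evaluating the
cost of that execution, which is done by combinatorics on words.

We keep their idea of a cycle that leaves the algorithm no choice, but we
avoid evaluating the cost of any particular cycle. Take the states $\Z_n$,
with $n$ prime, and the transitions $x\to x-r$. If the circle $\Z_n$ is
initially cut at $0$ and~$r$, then refinement has to cut it at $2r$, then
at $3r$, and so on. The cut at $tr$ splits off an arc whose size~$d$
satisfies $d\equiv\pm jr \pmod n$ for some $1\leqslant j\leqslant t$.
Given~$d$, at most $2t$ values of~$r$ satisfy such a congruence. So the
average of~$d$ over~$r$ is at least $n/(4t)$, and summing over~$t$ gives
$\Omega(n\log n)$. Attaching a sink then yields the theorem
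of~\cite{GMV23}, oracle included. The only outside result used is
Bertrand's postulate, and it serves only to obtain a hard instance for
every number of states.

Section~\ref{sec:prelims} fixes the cost model.
Sections~\ref{sec:rotation} and~\ref{sec:oracle} contain the whole proof
of the sequential bound, and Section~\ref{sec:parallel} reads off the
parallel bound. Section~\ref{sec:sturmian} compares the proof with the
work on Sturmian words and shows how to replace the averaging by an
explicit choice. Section~\ref{sec:conclusion} concludes.


\section{Preliminaries}
\label{sec:prelims}

We use the model of~\cite{GMV23}. All our instances are deterministic, so
we state the definitions for that case. A lowerbound on these instances
applies equally to algorithms that accept arbitrary LTSs.

The members of a partition~$\pi$ are called blocks, and $x=_\pi y$ means
that $x$ and~$y$ share a block. A partition~$\pi'$ \emph{refines}~$\pi$
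iff $x=_{\pi'}y$ implies $x=_\pi y$.

\begin{defi}
  A \emph{deterministic LTS} $L=(S,A,{\to},\pi_0)$ consists of finite sets
  $S$ of states and $A$ of actions, exactly one transition
  $x\xrightarrow{a}L(x,a)$ for each $x\in S$ and $a\in A$, and an initial
  partition~$\pi_0$ of~$S$.
\end{defi}

\noindent
For a partition~$\pi$ of~$S$, let $\pi^+$ be its refinement given by
\[
  x=_{\pi^+}y \iff
  x=_\pi y \ \text{ and } \ L(x,a)=_\pi L(y,a) \text{ for all } a\in A .
\]
This is one round of Moore's algorithm, see~\cite{BBCF10}. The
partition~$\pi$ is \emph{stable} iff $\pi^+=\pi$. The \emph{bisimulation
classes} of~$L$ are the blocks of the coarsest stable refinement
of~$\pi_0$.

A refinement step may separate two states of a block only if some action
takes them to different blocks of the current partition. In terms
of~$\pi^+$ this reads as follows.

\begin{defi}
  A partition $\pi'$ is a \emph{valid refinement} of~$\pi$ iff
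  $\pi'\neq\pi$, $\pi'$ refines~$\pi$, and $\pi^+$ refines~$\pi'$. A
  \emph{valid refinement sequence} for~$L$ is a sequence
  $(\pi_0,\dots,\pi_\ell)$ that starts with the initial partition,
  proceeds by valid refinements, and ends with a stable partition.
\end{defi}

\noindent
A \emph{partition refinement algorithm} is one whose every run yields a
valid refinement sequence. When a block is split, a largest part is free
and each other state is charged one unit for being moved. Thus a step costs
\[
  \rc(\pi,\pi') = \sum_{B\in\pi}
  \Bigl(\, |B| - \max_{B'\in\pi',\ B'\subseteq B} |B'| \,\Bigr).
\]
The cost of a sequence is the sum of the costs of its steps, and $\rc(L)$
is the least cost of a valid refinement sequence for~$L$.

A moved state lands in a block of at most half the previous size, so no
sequence costs more than $n\log_2 n$. A bound $\Omega((m+n)\log n)$ for
this cost, here as in~\cite{GMV23}, is therefore a statement about a
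family with $m=O(n)$.


\section{$\calR_{n,r}$ is $\Omega(n\log n)$ on average for prime $n$}
\label{sec:rotation}

Picture the integers modulo~$n$, written $\Z_n$, on a circle. A non-empty
set $C\subseteq\Z_n$ of \emph{cuts} determines a partition $\arcs(C)$ with
$|C|$ blocks, called arcs. The arc of $c\in C$ is
$\{c,c+1,\dots,c+d-1\}$, where $d\geqslant1$ is least such that
$c+d\in C$.

\begin{defi}
  Let $n\geqslant3$, and let $r$ be coprime to~$n$ with $0<r<n$. Put
  \[
    \rho_t=\arcs(\{0,r,2r,\dots,tr\})
    \qquad\text{for } 1\leqslant t\leqslant n-1 .
  \]
  The \emph{rotation} $\calR_{n,r}$ is the deterministic LTS with
  states~$\Z_n$, one action~$a$, transitions $x\xrightarrow{a}x-r$, and
  initial partition~$\rho_1$.
\end{defi}

\noindent
As $r$ is coprime to~$n$, the partition $\rho_t$ has exactly $t+1$ blocks.
For $2\leqslant t\leqslant n-1$ we write $d_t(r)=\rc(\rho_{t-1},\rho_t)$
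for the cost of the cut at~$tr$.

\paragraph{Example}
For $n=13$ and $r=5$ the first cuts are $0,5,10,2,7,12$, which gives
\[
  \begin{array}{c|l|c}
    t & \rho_t & d_t(5) \\ \hline
    1 & \{0,1,2,3,4\}\ \{5,6,7,8,9,10,11,12\} & \\
    2 & \{0,1,2,3,4\}\ \{5,6,7,8,9\}\ \{10,11,12\} & 3 \\
    3 & \{0,1\}\ \{2,3,4\}\ \{5,6,7,8,9\}\ \{10,11,12\} & 2 \\
    4 & \{0,1\}\ \{2,3,4\}\ \{5,6\}\ \{7,8,9\}\ \{10,11,12\} & 2 \\
    5 & \{0,1\}\ \{2,3,4\}\ \{5,6\}\ \{7,8,9\}\ \{10,11\}\ \{12\} & 1
  \end{array}
\]
The next lemma says that the cuts have to be made in this order, and it
records the one fact about their costs that we need.

\begin{lem}
  \label{lem:rotation}
  The rotation $\calR_{n,r}$ has the following properties.
  \begin{enumerate}
  \item[(a)] $\rho_t^+=\rho_{t+1}$ for $1\leqslant t\leqslant n-2$, and
    $(\rho_1,\dots,\rho_{n-1})$ is the only valid refinement sequence.
  \item[(b)] For $2\leqslant t\leqslant n-1$, the cost $d_t(r)$ is a
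    positive integer that is congruent modulo~$n$ to $jr$ or to $-jr$, for
    some $j$ with $1\leqslant j\leqslant t$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (a) The successors $x-r$ and $y-r$ share a block of~$\rho_t$ iff $x$
  and~$y$ share a block of $\arcs(\{r,2r,\dots,(t+1)r\})$. The partition
  $\rho_{t+1}$ refines both this partition and~$\rho_t$, so it
  refines~$\rho_t^+$.

  Moreover, $\rho_t^+\neq\rho_t$. Indeed, $x=(t+1)r$ is not a cut
  of~$\rho_t$, so $x-1$ and~$x$ share a block of~$\rho_t$. Their
  successors $tr-1$ and~$tr$ do not, because $tr$ is a cut and is not the
  only one.

  Now $\rho_{t+1}$ has just one block more than~$\rho_t$, so no partition
  lies strictly between the two. Hence $\rho_t^+=\rho_{t+1}$, and this is
  the only valid refinement of the unstable partition~$\rho_t$. Finally,
  $\rho_{n-1}$ consists of singletons and is stable.

  (b) The arc of $\rho_{t-1}$ that contains $tr$ starts at a cut~$ir$ and
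  stops just before a cut~$i'r$, where $0\leqslant i,i'<t$. It is split
  into two non-empty arcs, with sizes congruent to $(t-i)r$ and
  $-(t-i')r$. The cost is the smaller of these sizes.
\end{proof}

\noindent
Some rotations are cheap. For $r=1$, for instance, every step costs~$1$.
But by part~(b), a given step can be cheap for only a few values of~$r$.

\begin{thm}
  \label{thm:average}
  For every prime $n\geqslant3$, the average of $\rc(\calR_{n,r})$ over
  $r=1,\dots,n-1$ is at least $\frac n4\ln\frac n2$. In particular,
  $\rc(\calR_{n,r})\geqslant\frac n4\ln\frac n2$ for some~$r$.
\end{thm}

\begin{proof}
  Fix $t$ with $2\leqslant t\leqslant n-1$. Since $n$ is prime, for a
  given~$d$ each of the $2t$ congruences $\pm jr\equiv d \pmod n$, with
  $1\leqslant j\leqslant t$, determines~$r$. So, by
  Lemma~\ref{lem:rotation}(b), the list $d_t(1),\dots,d_t(n-1)$ consists
  of positive integers, none of which occurs more than $2t$ times. Its
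  $i$-th smallest entry is therefore at least $i/(2t)$, and its average is
  at least
  \[
    \frac1{n-1}\sum_{i=1}^{n-1}\frac{i}{2t}=\frac{n}{4t}.
  \]
  By Lemma~\ref{lem:rotation}(a) we have
  $\rc(\calR_{n,r})=\sum_{t=2}^{n-1}d_t(r)$. The average of this sum
  over~$r$ is at least
  $\frac n4\sum_{t=2}^{n-1}\frac1t\geqslant\frac n4\ln\frac n2$.
\end{proof}

\noindent
A rotation has $m=n$ transitions, so this is already the
$\Omega((m+n)\log n)$ lowerbound for algorithms without an oracle.


\section{$\calL_n$ is $\Omega((m+n)\log n)$ with or without an oracle}
\label{sec:oracle}

We first recall the oracle of~\cite{GMV23}.

\begin{defi}
  An \emph{end structure} of an LTS is a minimal non-empty set of states
  that no transition leaves. The \emph{end structure partition} consists
  of the bisimulation classes that meet an end structure, together with
  the non-empty sets that remain of the initial blocks when these classes
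  are taken out. A partition refinement algorithm \emph{with an end
  structure oracle} receives this partition free of charge and uses it as
  its initial partition.
\end{defi}

\noindent
A rotation is a single end structure, so on it the oracle does all the
work. We prevent this by giving every state a transition to a sink.
Bertrand's postulate states that for each integer $k\geqslant2$ there is a
prime~$p$ with $k<p<2k$. Taking $k=\lfloor n/2\rfloor$, we find for each
$n\geqslant4$ a prime $p\geqslant3$ with $n/2<p<n$.

\begin{defi}
  For $n\geqslant4$, let $p$ be the largest prime below~$n$, and choose
  $r$ such that $\rc(\calR_{p,r})$ is maximal. The deterministic
  LTS~$\calL_n$ extends $\calR_{p,r}$ with a second action~$b$ and a
  set~$D$ of $n-p$ new states, one of which is called the sink~$z$. The
  $a$-transitions of the states in~$D$ and the $b$-transitions of all
  states lead to~$z$. The initial partition is $\rho_1\cup\{D\}$.
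\end{defi}

\noindent
The main theorem of~\cite{GMV23}, in both its versions, now follows.

\begin{thm}
  \label{thm:main}
  For every $n\geqslant4$, the deterministic LTS $\calL_n$ has two
  actions, $n$~states, and $m=2n$ transitions. On $\calL_n$ every
  partition refinement algorithm, with or without an end structure oracle,
  has cost at least
  \[
    \frac n8\ln\frac n4 \;=\; \frac{m+n}{24}\ln\frac n4
    \;\in\; \Omega((m+n)\log n).
  \]
\end{thm}

\begin{proof}
  All added transitions have the same target. So for each
  partition~$\rho$ of~$\Z_p$ we have $(\rho\cup\{D\})^+=\rho^+\cup\{D\}$,
  where $\rho^+$ is taken in~$\calR_{p,r}$. Hence the valid refinement
  sequences for $\calL_n$ are those for~$\calR_{p,r}$ with the block~$D$
  added to each partition. By Theorem~\ref{thm:average},
  \[
    \rc(\calL_n)=\rc(\calR_{p,r})
    \geqslant\frac p4\ln\frac p2\geqslant\frac n8\ln\frac n4 .
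  \]

  No transition leaves $\{z\}$, and every state has a transition to~$z$.
  So $\{z\}$ is the only end structure. The bisimulation class of~$z$
  is~$D$, because $D$ is an initial block whose states have identical
  successors. The end structure partition therefore equals the initial
  partition, and the same bound holds with the oracle.
\end{proof}


\section{An $\Omega(n)$ lowerbound for parallel refinement}
\label{sec:parallel}

In the parallel model of~\cite{GMV23} each valid refinement is charged one
unit of time, however many states it moves. The parallel bound of that
paper needs no separate family here.

\begin{thm}
  For every $n\geqslant3$, each partition refinement algorithm without an
  oracle makes $n-2$ refinement steps on the one-action
  LTS~$\calR_{n,1}$. Its parallel time is therefore $\Omega(n)$.
\end{thm}

\begin{proof}
  By Lemma~\ref{lem:rotation}(a), which does not require $n$ to be prime,
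  the only valid refinement sequence is $(\rho_1,\dots,\rho_{n-1})$.
\end{proof}


\section{Sturmian words}
\label{sec:sturmian}

Rotations are familiar systems in other coordinates. Following the
transitions of $\calR_{n,r}$ and noting the initial block of each state,
one reads a circular Sturmian word. The correspondence between the factors
of Sturmian words and the arcs of a circle is classical,
see~\cite[Chapter~2]{Lot02}. Castiglione, Restivo, and
Sciortino~\cite{CRS08,CRS09} proved that Hopcroft's algorithm has a unique
execution on the cyclic automata of these words. In the terminology
of~\cite{BBCF10} the automata are \emph{slow}, and
Lemma~\ref{lem:rotation}(a) is a direct proof of this known fact. Martens
and Wijs~\cite{MW24} point out that the Fibonacci automata are hard for
partition refinement in general, and Martens~\cite{Mar} has discussed them
in connection with bisimilarity and billiards. So we claim no novelty for
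the fact that one action suffices in the absence of an oracle.

The difference lies in the estimate of the cost. The analysis
in~\cite{CRS08,CRS09} counts occurrences of circular factors of Fibonacci
words and solves a recurrence for the total. Berstel, Boasson, and
Carton~\cite{BBC08,BBC09} extend it to other standard Sturmian words with
generating series and continuant polynomials. Here all of this is replaced
by the congruence of Lemma~\ref{lem:rotation}(b) and the count in
Theorem~\ref{thm:average}. We never need to know which arc is split or how
long the arcs are. Averaging over a multiplier modulo a prime is itself a
standard device, known for instance from universal hashing~\cite{CW79}.

Averaging does not name a hard value of~$r$. This is immaterial for
Theorem~\ref{thm:main}, but the families of~\cite{GMV23} are explicit, and
Lemma~\ref{lem:rotation} yields an explicit family too. The following
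recovers the Fibonacci bound of~\cite{CRS08} by the classical argument
that a quadratic irrational is badly approximable.

\begin{prop}
  If $r<n$ are consecutive Fibonacci numbers and $n\geqslant3$, then
  $\rc(\calR_{n,r})\geqslant\frac n5\ln\frac n2$.
\end{prop}

\begin{proof}
  We have $r^2+rn-n^2=\pm1$, since this holds for $(r,n)=(2,3)$ and the
  step from $(r,n)$ to $(n,n+r)$ only changes the sign. In particular $r$
  and~$n$ are coprime. Let $d=d_t(r)$. By Lemma~\ref{lem:rotation}(b)
  there are integers $i$, $j$, and $e=\pm d$ with $in=jr-e$ and
  $1\leqslant j\leqslant t$. Substitution gives
  \[
    n^2(i^2+ij-j^2)=j^2(r^2+rn-n^2)-je(2r+n)+e^2 .
  \]
  The integer $i^2+ij-j^2$ is non-zero, because $X^2+X-1$ has no rational
  root. As $1\leqslant j,d<n$, we obtain
  $n^2\leqslant j^2+3njd+d^2\leqslant 5njd$. Hence
  $d_t(r)\geqslant n/(5t)$. By Lemma~\ref{lem:rotation}(a), summing over
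  $t=2,\dots,n-1$ gives the claim.
\end{proof}

\noindent
The sink of Section~\ref{sec:oracle} can be attached to these rotations in
the same way, since neither the preservation of the cost nor the argument
about the oracle uses primality.


\section{Conclusion}
\label{sec:conclusion}

The $\Omega((m+n)\log n)$ lowerbound of~\cite{GMV23} follows from three
observations. A rotation forces the order of the splits, a given split is
cheap for only a few rotations of a prime cycle, and a sink makes the end
structure oracle useless. The resulting instances are deterministic, have
two actions and three initial blocks, and exist for every $n\geqslant4$.

Like the original theorem, the result concerns algorithms that produce
valid refinement sequences. It is not a lowerbound for bisimilarity as
such. Indeed, the algorithm of~\cite{PTB85} handles every rotation in
linear time.


\begin{thebibliography}{BBCF10}

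\bibitem[BBC08]{BBC08}
J.~Berstel, L.~Boasson, and O.~Carton.
Hopcroft's automaton minimization algorithm and Sturmian words.
In \emph{Fifth Colloquium on Mathematics and Computer Science}, DMTCS
Proceedings AI, pages 351--362, 2008.

\bibitem[BBC09]{BBC09}
J.~Berstel, L.~Boasson, and O.~Carton.
Continuant polynomials and worst-case behavior of Hopcroft's minimization
algorithm.
\emph{Theoretical Computer Science}, 410:2811--2822, 2009.

\bibitem[BBCF10]{BBCF10}
J.~Berstel, L.~Boasson, O.~Carton, and I.~Fagnot.
Minimization of automata. arXiv:1010.5318, 2010.

\bibitem[BBG17]{BBG17}
C.~Berkholz, P.~Bonsma, and M.~Grohe.
Tight lower and upper bounds for the complexity of canonical colour
refinement.
\emph{Theory of Computing Systems}, 60(4):581--614, 2017.

\bibitem[CRS08]{CRS08}
G.~Castiglione, A.~Restivo, and M.~Sciortino.
Hopcroft's algorithm and cyclic automata.
In \emph{Proc.\ LATA 2008}, LNCS 5196, pages 172--183. Springer, 2008.

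\bibitem[CRS09]{CRS09}
G.~Castiglione, A.~Restivo, and M.~Sciortino.
Circular Sturmian words and Hopcroft's algorithm.
\emph{Theoretical Computer Science}, 410:4372--4381, 2009.

\bibitem[CW79]{CW79}
J.L. Carter and M.N. Wegman.
Universal classes of hash functions.
\emph{Journal of Computer and System Sciences}, 18(2):143--154, 1979.

\bibitem[GMV23]{GMV23}
J.F. Groote, J.~Martens, and E.P. de~Vink.
Lowerbounds for bisimulation by partition refinement.
\emph{Logical Methods in Computer Science}, 19(2):10:1--10:26, 2023.
arXiv:2203.07158.

\bibitem[Hop71]{Hop71}
J.~Hopcroft.
An $n\log n$ algorithm for minimizing states in a finite automaton.
In \emph{Theory of Machines and Computations}, pages 189--196. Academic
Press, 1971.

\bibitem[Lot02]{Lot02}
M.~Lothaire.
\emph{Algebraic Combinatorics on Words}.
Cambridge University Press, 2002.

\bibitem[Mar]{Mar}
J.~Martens.
Circular words, Fibonacci words and its implication on partition
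refinement algorithms for bisimilarity.
Talk abstract, Eindhoven University of Technology,
\url{https://fsa.win.tue.nl/events/}.

\bibitem[MW24]{MW24}
J.~Martens and A.~Wijs.
An evaluation of massively parallel algorithms for DFA minimization.
arXiv:2410.22764, 2024.

\bibitem[PT87]{PT87}
R.~Paige and R.E. Tarjan.
Three partition refinement algorithms.
\emph{SIAM Journal on Computing}, 16(6):973--989, 1987.

\bibitem[PTB85]{PTB85}
R.~Paige, R.E. Tarjan, and R.~Bonic.
A linear time solution to the single function coarsest partition problem.
\emph{Theoretical Computer Science}, 40:67--84, 1985.

\end{thebibliography}

\end{document}
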